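# The second-order price of unknown complexity in incremental scenario optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** Incremental scenario optimization collects data until the observed complexity of the solution certifies a risk of at most $\epsilon$ with confidence $1-\beta$. We study how many scenarios are needed on problems whose complexity never exceeds an unknown value $j$. For fixed $\epsilon\le1/2$, large $j$, and $\beta$ between a fixed negative power of $j$ and $1/4$, we prove that
$$\frac1\epsilon\Big(j+\sqrt{(1-\epsilon)\,j\ln(j/\beta^2)}+O(\sqrt j)\Big)$$
scenarios suffice in every dimension. For most large $j$, this is below what the sizing of Garatti and Campi, or any refinement of its stage-by-stage union bound, can achieve. We also prove a matching lower bound, for most $j$, over all sequential procedures. It holds on non-degenerate convex programs, with constraint sets not necessarily closed, if the output is a scenario solution. It holds on linear programs if the output is merely no costlier than the scenario solution. Finally, when the complexity is constant and $\epsilon$ is small enough in terms of $\beta$, one extra test removes the term $\ln j$.

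## I. Introduction

A scenario program replaces an uncertain constraint by finitely many observed instances of it:
$$\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to:}\quad x\in\bigcap_{i=1}^N\mathcal X_{\delta_i}.\tag{1}$$
The function $c$ and the sets $\mathcal X,\mathcal X_\delta\subseteq\mathbb R^d$ are convex, and the scenarios $\delta_i$ are independent draws from an unknown distribution $\mathbb P$. We write $x_N^*$ for the solution, and also use $\mathbb P$ for probabilities over the whole experiment.

*Definition 1 (risk):* The risk of $x$ is $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. □

For a risk level $\epsilon$, put
$$b(N,k)=\binom Nk\epsilon^k(1-\epsilon)^{N-k},\qquad B(N,k)=\sum_{i=0}^kb(N,i),$$
and let $M_j(\alpha)=\min\{N:B(N,j-1)\le\alpha\}$ and $\bar M_j=M_j(\beta)$. By [1], [2], $\bar M_d$ scenarios give $V(x_N^*)\le\epsilon$ with confidence $1-\beta$.

The complexity $s_N^*$, that is, the number of scenarios needed to reconstruct $x_N^*$, is often far below $d$. Building on [3], Garatti and Campi [4] exploit this by solving (1) at sizes $N_0,\dots,N_d$ and stopping at the first $j$ with $s^*_{N_j}\le j$. Their main theorem guarantees confidence $1-\beta$ for non-degenerate problems when $N_j$ is the least $N\ge\bar M_j$ such that
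$$b(N,j)\le\frac{\beta}{(d+1)(\bar M_j+1)}\sum_{m=j}^{\bar M_j}b(m,j),\tag{2}$$
with $\bar M_0=1$. They also observe that $N_j\ge\bar M_j$ is necessary. It was left open how much of the gap between these two numbers is unavoidable.

### A. Paper contribution

Call $N_j$ a *budget* of a procedure if the procedure halts within $N_j$ scenarios on every problem with $s_n^*\le j$ almost surely for all $n$. The budgets considered here are all close to $j/\epsilon$, so we compare them through the *margin*
$$\eta_j(N)=\frac{\epsilon N-j}{\sqrt{(1-\epsilon)j}}.$$
In asymptotic statements, $\epsilon\in(0,1/2]$ and $\theta>0$ are fixed, $j\to\infty$, and error terms are uniform over $j^{-\theta}\le\beta\le1/4$. The table summarizes Section III, where "most $j$" is made precise.

| Budget | Margin, up to $O(1)$ |
|---|---|
| Lower limit $\bar M_j$ of [4] | $\sqrt{\ln(1/\beta^2)}$ |
| Sizing (2), with $d$ polynomial in $j$ | at least $\sqrt{\ln(jd^2/\beta^2)}$ |
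| Any stage-by-stage union bound (Proposition 1) | at least $\sqrt{\ln(j^2/\beta^2)}$ for most $j$ |
| **New scheme (Theorem 2)** | at most $\sqrt{\ln(j/\beta^2)}$ |
| **Any procedure, in the settings of Theorem 3** | at least $\sqrt{\ln(j/\beta^2)}$ for most $j$ |

Thus both the upper and the lower bound of [4] are improved, and they now agree. The lower bound is the harder part. Monitoring a single Bernoulli mean costs only an iterated logarithm [13], whereas here a full logarithm is necessary.

The closest earlier work is [4] and its journal version [5]. To our knowledge, the available sizings for their algorithm are all certified through the inequality
$$\sum_{j=0}^d\mathbb P\{s^*_{N_j}\le j,\ V(x^*_{N_j})>\epsilon\}\le\beta.\tag{3}$$
The algorithm is adapted to a non-convex setting in [6], which also notes that non-degeneracy can be dropped. The sequential schemes of [11], [12] rely on validation instead of complexity.

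For one sample size, Calafiore [7, Theorem 1] recently proved the sharp bound
$$\mathbb P\{s_N^*\le k,\ V(x_N^*)>\epsilon\}\le B(N,k),\qquad 0\le k<N.\tag{4}$$
It holds for programs whose ties are broken by a fixed order, and fails for general consistent decision rules in the sense of [8]. Inserting (4) in (3) improves on (2), but remains subject to Proposition 1.

Our scheme avoids (3) by inspecting the program only $O(\sqrt j)$ times, on a randomly shifted grid. For (1), a deterministic sparse grid combined with (4) would give the same asymptotic budget. The random shift makes the proof independent of (4) and covers all consistent rules.

Several tools are borrowed. The one-step inequality (8) is a version of one in Paccagnan and Tirlea [10], who simplify [9]. The random shift is the usual device of systematic sampling. The lower bound uses the truncated second-moment method of signal detection [14] and a disjunctive formulation in the style of Balas [15].

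### B. Structure of the paper

Section II describes the scheme and Section III states the results. Section IV contains the proofs, and Section V gives numerical illustrations.

## II. Incremental scenario optimization with sparse inspections

*Assumption 1 (existence and uniqueness):* For every finite sample, including the empty one, (1) has a solution. It is made unique by minimizing in succession a fixed finite list of convex functions. □

Measurability is assumed throughout.

*Definition 2 (complexity):* The complexity $s_N^*$ is the smallest size of a sub-sample whose solution is $x_N^*$. □

A constraint is of *support* if deleting it changes the solution. A problem is *non-degenerate* if, for every $N$, its support constraints alone almost surely give $x_N^*$. In that case $s_N^*$ is their number, as in [4]. Our upper bounds do not require non-degeneracy.

*Algorithm 1:* The inputs are thresholds $n_0\le n_1\le\cdots$ and the law of a random set $\mathcal T\subseteq\{0,1,2,\dots\}$.

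0. Draw $\mathcal T$ independently of the scenarios, and let $n$ be its least element.
1. Enlarge the sample to size $n$. Compute $x_n^*$ and $s_n^*$.
2. If $n\ge n_{s_n^*}$, halt and return $x^*=x_n^*$. Otherwise move $n$ to the next element of $\mathcal T$ and go to step 1. □

Every collected scenario is used to optimize. The risk guarantee below is unchanged if $s_n^*$ is replaced by an upper bound on it.

## III. Sizing of the data-set

### A. Achievable budgets

**Theorem 1:** Let $\epsilon,\beta\in(0,1)$. Let $(q_n)_{n\ge0}$ and $(w_n)_{n\ge0}$ be non-negative, non-increasing sequences with $\mathbb P\{n\in\mathcal T\}\le q_n$ and $\sum_nq_nw_n\le\beta$. Set
$$n_k=\min\Big\{n:\ B(n,k)\le\frac{w_n}{1+w_n}\Big\},\tag{5}$$
with $\min\emptyset=\infty$. Under Assumption 1,
$$\mathbb P\{\exists\,n\in\mathcal T:\ n\ge n_{s_n^*},\ V(x_n^*)>\epsilon\}\le\beta .$$
In particular, Algorithm 1 returns a point of risk above $\epsilon$ with probability at most $\beta$. □

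*Proof:* see Section IV-A.

The proof uses only consistency. This means that the solution does not depend on the order of the scenarios and that, if a sub-sample reproduces the solution, then the omitted constraints are satisfied and every intermediate sub-sample reproduces it too.

The following choice does not involve $d$. With $U$ uniform on $[0,1)$ and $t_n=\sqrt{\epsilon n}$, take
$$\mathcal T=\Big\{\Big\lfloor\frac{(r+U)^2}{\epsilon}\Big\rfloor:\ r=0,1,\dots\Big\},\qquad w_n=\frac{\beta}{(t_{n+1}+e)\ln^2(t_{n+1}+e)}.\tag{6}$$

**Theorem 2:** Let $\epsilon\in(0,1/2]$ and $\beta\in(0,1)$. Under Assumption 1, Algorithm 1 with (5) and (6) returns a point of risk above $\epsilon$ with probability at most $\beta$. For $j\ge0$, define
$$N_j=\Big\lfloor\frac{(t_{n_j}+1)^2}{\epsilon}\Big\rfloor,\qquad K_j=2\sqrt{j+\ln(1/\beta)}+8,\qquad\Lambda_j=\ln\Big(1+\frac{K_j\ln^2K_j}{\beta}\Big).$$
If $s_n^*\le j$ for $n_j\le n\le N_j$, the algorithm halts within $N_j$ scenarios and $K_j$ inspections. Moreover,
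$$\epsilon N_j\le j+\sqrt{2(1-\epsilon)j\Lambda_j}+2\Lambda_j+2K_j.\tag{7}$$
Hence, in the asymptotic regime of Section I-A, $\eta_j(N_j)\le\sqrt{\ln(j/\beta^2)}+O(1)$. □

*Proof:* see Section IV-B.

When $d$ is known, an evenly spaced grid can be used instead. Choose an integer $T\ge1$ and put $\bar n=M_{d+1}(\beta/(T+\beta))$ and $g=\lceil(\bar n+1)/T\rceil$. Let $\mathcal T$ be a uniformly random residue class modulo $g$. Theorem 1, with $q_n=1/g$ and $w_n=(\beta/T)\mathbf 1\{n\le\bar n\}$, gives the budgets $M_{j+1}(\beta/(T+\beta))+g-1$ for $j\le d$.

No sharpening of the individual terms in (3) can match Theorem 2.

**Proposition 1:** Suppose that (3) holds for all non-degenerate problems in $\mathbb R^d$, $d\ge2$. Then $\sum_{j<d}B(N_j,j)\le\beta$. Consequently, in the asymptotic regime and for $2J\le d$, all but $o(J)$ of the indices $J\le j<2J$ satisfy
$$\eta_j(N_j)\ge\sqrt{\ln(j^2/\beta^2)}-1.$$
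For the sizing (2), with $d$ at most a fixed power of $j$, one has $\eta_j(N_j)\ge\sqrt{\ln(jd^2/\beta^2)}-O(1)$. □

*Proof:* see Section IV-C.

### B. A lower limit for all procedures

A *procedure* knows $c$, $\mathcal X$ and the family $\{\mathcal X_\delta\}$, but not $\mathbb P$. It reads the scenarios one at a time, may randomize, stops at a time $\tau\le\infty$, and returns $\hat x\in\mathcal X$. It may use everything the scenarios reveal, not only complexities. It is *valid* on a class $\mathcal P$ if $\mathbb P\{\tau<\infty,\ V(\hat x)>\epsilon\}\le\beta$ for all $\mathbb P\in\mathcal P$.

The output must be restricted in some way, since an expensive point might satisfy all constraints without any data. We treat two settings, indexed by an integer $J$.

- **(a)** The program is linear, with norm tie-break and at most $J^{3/2}$ variables. The class $\mathcal P$ contains all distributions. An output is *admissible* if $c(\hat x)\le c(x_\tau^*)$.
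- **(b)** The program is convex, with $4J+3$ variables and constraint sets not necessarily closed. The class $\mathcal P$ contains the non-degenerate distributions. An output is *admissible* if it is the solution for a sub-sample of the scenarios read.

**Theorem 3:** Fix $\epsilon\in(0,1/2]$, $\theta>0$ and $C>0$. For all large $J$, each setting contains a program that satisfies Assumption 1 and has the following property. Let $J^{-\theta}\le\beta\le1/4$, and let $m_j$ be the largest integer with
$$\eta_j(m_j)\le\sqrt{\ln(j/\beta^2)}-C.$$
For every valid procedure there are $\mathbb P_j\in\mathcal P$, $J\le j<2J$, such that $s_n^*\le j$ almost surely under $\mathbb P_j$ for all $n$, and
$$\frac1J\sum_{j=J}^{2J-1}\mathbb P_j\{\tau\le m_j,\ \hat x\text{ is admissible}\}\le\beta+\frac{20}{C^2}+o(1).$$
The term $o(1)$ vanishes as $J\to\infty$, uniformly in $\beta$ and in the procedure. □

*Proof:* see Section IV-D.

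Hence the budgets of a valid procedure with admissible outputs exceed $m_j$ for all but a fraction $\beta+20/C^2+o(1)$ of these indices. If the budgets need only be met with probability $1/2$, the exceptional fraction at most doubles.

### C. Problems of constant complexity

The limit $\bar M_j$ in [4] comes from problems with $s_n^*=j$ almost surely for all $n\ge j$. On these problems it can be approached without knowing $j$.

Fix $\gamma\in(0,1/2)$ and put
$$R=\Big\lceil\log_2\frac2{\gamma\beta}\Big\rceil,\qquad N_k'=\max\big\{M_{k+1}((1-2\gamma)\beta),\ R(k+1)\big\}.$$
Cut the scenario sequence into consecutive blocks. A block ends as soon as the program built on that block alone has complexity smaller than the length of the block. The *extra test* is the following: if the first $R$ blocks all have the same length $k+1$, inspect the full program at size $N_k'$, and return its solution if its complexity is at most $k$.

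**Theorem 4:** Let Assumption 1 hold. Run any procedure with failure probability at most $\gamma\beta$ alongside the extra test, on the same data, and stop when either stops. The combined procedure has failure probability at most $\beta$. If $s_n^*=j$ almost surely for all $n\ge j$, it almost surely halts within $N_j'$ scenarios. □

*Proof:* see Section IV-E.

For fixed $\beta$ and $\epsilon\le1/R$, the margin of $N_j'$ stays bounded as $j$ grows. For fixed $\gamma$, combining Theorems 2 and 4 also preserves the margin $\sqrt{\ln(j/\beta^2)}+O(1)$ on all other problems.

## IV. Proofs

### A. Proof of Theorem 1

Let $a(n,k)=\mathbb P\{s_n^*=k,\ V(x_n^*)>\epsilon\}$. We first show that, for $n\ge k$,
$$(n+1-k)\,a(n+1,k)\le(n+1)(1-\epsilon)\,a(n,k).\tag{8}$$
Among $n+1$ scenarios, let $G_i$ be the event that the sample without $\delta_i$ has complexity $k$, and that its solution has risk above $\epsilon$ and lies in $\mathcal X_{\delta_i}$. By independence, $\mathbb P(G_i)\le(1-\epsilon)a(n,k)$.

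On the event defining $a(n+1,k)$, choose $k$ scenarios that reproduce the solution. Deleting any other scenario changes neither the solution nor the complexity. So at least $n+1-k$ of the events $G_i$ occur, and taking expectations gives (8).

The numbers $b(n,k)$ satisfy (8) with equality. Therefore $\rho(n,k)=a(n,k)/b(n,k)$ is non-increasing in $n\ge k$. Also, $\epsilon\,b(n,k)$ is the probability that the $(k+1)$-th success in Bernoulli($\epsilon$) trials occurs at trial $n+1$. Thus
$$\epsilon\sum_{n\ge N}b(n,k)=B(N,k),\qquad\epsilon\sum_{m=k}^{N-1}b(m,k)=1-B(N,k).\tag{9}$$

Suppose that $N=n_k$ is finite. By (5), $N>k$ and $B(N,k)\le w_N(1-B(N,k))$. The monotonicity of $q$, $w$ and $\rho$ gives
$$\begin{aligned}\sum_{n\ge N}q_na(n,k)&\le q_N\,\rho(N,k)\frac{B(N,k)}\epsilon\\&\le q_Nw_N\,\rho(N,k)\sum_{m=k}^{N-1}b(m,k)\le\sum_{m\ge0}q_mw_m\,a(m,k).\end{aligned}$$
Since $\mathcal T$ is independent of the scenarios, the probability in the theorem is at most
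$$\sum_k\sum_{n\ge n_k}q_na(n,k)\le\sum_mq_mw_m\sum_ka(m,k)\le\beta.\qquad\blacksquare$$

### B. Proof of Theorem 2

We have $n\in\mathcal T$ exactly when some $r+U$ lies in $[t_n,t_{n+1})$. So we may take the decreasing sequence $q_n=t_{n+1}-t_n$. Then
$$\sum_nq_nw_n\le\beta\int_0^\infty\frac{\mathrm dt}{(t+e)\ln^2(t+e)}=\beta,$$
and Theorem 1 gives the risk guarantee.

Write $K=K_j$, $\Lambda=\Lambda_j$, $v=1-\epsilon$, and
$$\mu=j+\sqrt{2vj\Lambda}+2\Lambda,\qquad n=\lceil\mu/\epsilon\rceil .$$
Since $K\ge8$, we have $\Lambda\le\ln(1/\beta)+2\ln K$. Using $\epsilon(n+1)\le\mu+1$ and the Cauchy–Schwarz inequality,
$$t_{n+1}+e\le\sqrt j+\sqrt{2\Lambda}+1+e\le\tfrac{\sqrt3}2(K-8)+2\sqrt{\ln K}+1+e\le K.$$
The last inequality holds at $K=8$, and its left side has derivative below 1 for $K\ge8$. It follows that $w_n/(1+w_n)\ge e^{-\Lambda}$.

Next, $(\mu-j)^2\ge2vj\Lambda+2\Lambda(\mu-j)\ge2v\Lambda\mu$. For $\epsilon\le1/2$, Hoeffding's inequality [16, Theorem 1] gives
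$$B(n,j)\le\exp\Big(-\frac{(\epsilon n-j)^2}{2v\epsilon n}\Big)\le\exp\Big(-\frac{(\mu-j)^2}{2v\mu}\Big)\le e^{-\Lambda}.$$
Hence $n_j\le n$, and $\epsilon N_j\le t_n^2+2t_n+1\le\mu+2K$. This is (7).

Some $r+U$ lies in $[t_{n_j},t_{n_j}+1)$. The corresponding inspection falls in $[n_j,N_j]$, and $r+1\le t_{n_j}+2\le K$. If the complexity at that inspection is at most $j$, the test is passed.

Finally, in the asymptotic regime, $K_j=O(\sqrt j)$ and $2\Lambda_j=\ln(j/\beta^2)+O(\ln\ln j)$. This gives the stated margin. ∎

### C. Proof of Proposition 1

We record a standard property of minimax fitting, which is used again later.

**Lemma 1:** Let $a_1,\dots,a_m$ be independent centered Gaussian vectors whose support is a common subspace of dimension $r\ge1$. Let $\xi_1,\dots,\xi_m$ be independent standard Gaussians, independent of the $a_k$. Minimize $t\ge0$ subject to $|a_k^\top u-\xi_k|\le t$ for all $k$, with a convex tie-break. Almost surely:

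- if $m\le r$, then $t=0$ and all constraints are of support;
- if $m>r$, exactly $r+1$ constraints are active, they are the support constraints, and they reproduce the solution.

*Proof:* Almost surely, any $r$ or fewer of the $a_k$ are linearly independent. If $m\le r$, an exact fit exists. The fit computed without constraint $k$ is exact and independent of $\xi_k$, so it violates that constraint.

If $m>r$, then $t>0$ almost surely. If $r+2$ constraints were active, the corresponding vector of $\xi_k$'s would lie in one of finitely many subspaces of dimension at most $r+1$, which has probability zero. Whenever at most $r$ constraints are active, linear independence allows $t$ to be decreased. So exactly $r+1$ are active, and each is of support. By convexity, the inactive constraints can all be dropped. □

Consider such a fit with $u\in\mathbb R^{d-1}$, $r=d-1$ and tie-break $\|u\|$. Let each scenario impose a constraint with probability $\epsilon'>\epsilon$, and be void otherwise. The problem is non-degenerate by Lemma 1. If at most $j\le d-1$ scenarios are non-void, the complexity is at most $j$ and the risk is $\epsilon'$. Letting $\epsilon'\downarrow\epsilon$ in (3) gives $\sum_{j<d}B(N_j,j)\le\beta$.

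For $\eta=\eta_j(N)=O(\sqrt{\ln j})$, the moderate-deviation estimates for the binomial law [17, Chapter VII] read
$$b(N,j)\asymp j^{-1/2}e^{-\eta^2/2},\qquad B(N,j)\asymp\eta^{-1}e^{-\eta^2/2}\quad(\text{the latter for }\eta\ge1).$$
Since $B(N,j)$ is non-increasing in $N$, a margin below $\sqrt{2\ln(j/\beta)}-1$ forces $jB(N_j,j)/\beta\to\infty$ uniformly. This can happen for only $o(J)$ indices in $[J,2J)$.

The same estimates give $\eta_j(\bar M_j)=\sqrt{2\ln(1/\beta)}+O(1)$, so $\epsilon\bar M_j\sim j$. By (9), the sizing (2) then requires $b(N_j,j)=O(\beta/(dj))$. Since $N_j\ge\bar M_j$, the estimate for $b$ proves the last claim. ∎

### D. Proof of Theorem 3

In the programs below, a small fraction of the scenarios acts as a clock. The clock moves the solution through nearly $\sqrt J$ levels, each with its own independent constraints. Under a reference distribution, every level has risk above $\epsilon$. Under the $j$-th alternative, one level is slightly safer and the complexity is capped at $j$. The cap is hidden during the first $m_j$ draws, so stopping in time requires detecting one unusual level among many.

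**Step 1: hiding the rank.** Let $D=2J$. Given positive numbers $\lambda_1,\dots,\lambda_D$, write $\Sigma_r=\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$.

**Lemma 2:** The $\lambda_k$ can be chosen so that, for all $1\le m\le r\le D$, the laws of $O\Sigma_rG$ and $O\Sigma_DG$ are within $1/J$ in total variation. Here $O$ is a uniformly distributed orthogonal matrix and $G$ is an independent $D\times m$ standard Gaussian matrix.

*Proof:* For a fixed matrix $A$, the law of $OA$ depends only on $A^\top A$. It therefore suffices to compare the Gram matrices $\Gamma_r=\sum_{k\le r}\lambda_k^2g_kg_k^\top$, where $g_k^\top$ is the $k$-th row of $G$.

Set $\lambda_1=1$, and suppose that $\lambda_1,\dots,\lambda_r$ have been chosen. For $m\le r$, the law of $\Gamma_r$ is absolutely continuous with respect to a non-singular Wishart law, so it has a density on the symmetric matrices. Translations are continuous in $L^1$. By dominated convergence, a small enough $\lambda_{r+1}>0$ brings the laws of $\Gamma_r$ and $\Gamma_{r+1}$ within $1/(JD)$ for all $m\le r$. The triangle inequality completes the proof. □

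**Step 2: the distributions.** Put $\kappa=\ln J$ and
$$W=\lceil\kappa\sqrt J\rceil,\qquad\ell(h)=\lfloor h/W\rfloor+1,\qquad h_j=\big\lceil j/\kappa+\sqrt J\kappa^{-1/4}\big\rceil .$$
Let $i_j=\ell(h_j)$ and $L=\ell(h_{2J})$. Then $L=O(\sqrt J/\kappa^2)$, and $LW<D$ for large $J$. Also put
$$p_0=\epsilon/\kappa,\qquad\epsilon'=\epsilon+1/J,\qquad p=\frac{\epsilon'-p_0}{1-p_0}.$$

A scenario is $\delta=(\omega_0,\dots,\omega_L,a_0,\dots,a_L,\xi)$, with $\omega_l\in\{0,1\}$, $a_l\in\mathbb R^D$ and $\xi\in\mathbb R$. For orthogonal matrices $O=(O_0,\dots,O_L)$, the reference distribution $\mathbb P^O$ is defined as follows.

- With probability $p_0$, $\omega_0=1$ and all other $\omega_l$ vanish. We call this a *clock scenario*.
- Otherwise $\omega_0=0$, and $\omega_1,\dots,\omega_L$ are independent Bernoulli($p$).
- In both cases $a_l=\omega_lO_l\Sigma_Dg_l$, where the vectors $g_l$ and the scalar $\xi$ are independent standard Gaussians.

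Let $\zeta=\sqrt{\ln(J/\beta^2)}$ and $\sigma_j=\sqrt{(1-\epsilon)j}$. Then
$$\sqrt\kappa\le\zeta\le\sqrt{(1+2\theta)\kappa},\qquad\epsilon m_j=j+(\zeta-C+o(1))\sigma_j.\tag{10}$$
The alternative $\mathbb P_j^O$ differs from $\mathbb P^O$ in two ways. First, the Bernoulli parameter of $\omega_{i_j}$ is lowered to $p-\Delta_j$, where
$$\Delta_j=\frac{(\zeta-C/2)\sigma_j}{m_j(1-p_0)}=O\big(\sqrt{\kappa/J}\big).$$
Second, for $0\le l\le i_j$, the matrix $\Sigma_D$ in $a_l$ is replaced by $\Sigma_{r_{j,l}}$, where
$$r_{j,0}=h_j,\qquad r_{j,l}=j-2-(i_j-1)W\quad(0<l<i_j),\qquad r_{j,i_j}=j-2-h_j .$$
For large $J$ these ranks lie in $[1,D)$. They satisfy
$$h+r_{j,\ell(h)}+2\le j\qquad\text{for }0\le h\le h_j,\tag{11}$$
because $\ell(h)<i_j$ implies $h<(i_j-1)W$.

Let $S_{j,l}$ count the scenarios with $\omega_l=1$ among the first $m_j$, and define
$$E_j=\{S_{j,l}\le r_{j,l}\text{ for all }0\le l\le i_j\}.$$

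**Step 3: the programs.**

**Lemma 3:** Each setting contains a program satisfying Assumption 1, and a set $\mathcal R\subseteq\mathcal X$, such that for almost every $O$:

1. $\mathbb P^O\in\mathcal P$, and every $x\in\mathcal R$ has risk at least $\epsilon'$ under $\mathbb P^O$;
2. $\mathbb P_j^O\in\mathcal P$, and $s_n^*\le j$ almost surely under $\mathbb P_j^O$ for all $n$;
3. under $\mathbb P_j^O$, almost surely on $E_j\cap\{\tau\le m_j\}$, every admissible output lies in $\mathcal R$.

*Proof in setting (a):* The variables are a probability vector $z\in\mathbb R^{L+1}$ and, for $1\le l\le L$, vectors $u_l\in\mathbb R^{lW}$ and $y_l\in\mathbb R^D$. The first coordinates of $u_l$ and $y_l$ are both required to equal $z_l$. The cost is $\sum_{l=1}^{L+1}lz_l$. A scenario imposes
$$(a_0^{[l]})^\top u_l=0,\qquad a_l^\top y_l=0,\qquad 1\le l\le L,$$
where $a_0^{[l]}$ consists of the first $lW$ coordinates of $a_0$. There are $O(LD)=o(J^{3/2})$ variables. The point with $z_{L+1}=1$ and all other entries zero is always feasible, and the cost is bounded, so Assumption 1 holds.

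Let $\mathcal R=\{x\in\mathcal X:c(x)\le L\}$. A point of $\mathcal R$ has $z_l>0$ for some $l\le L$, so $u_l$ and $y_l$ are non-zero. Under $\mathbb P^O$, it almost surely violates each scenario with $\omega_0=1$ or $\omega_l=1$. These scenarios have probability $\epsilon'$, which proves claim 1.

Now sample from $\mathbb P_j^O$, with the $O_l$ independent and uniform. Call a level $l\le L$ *open* if its sampled equations have solutions $u_l,y_l$ with first coordinates 1. By homogeneity, $z_l>0$ is possible exactly for the open levels.

If the sample contains $m$ clock scenarios, their vectors $a_0$ span a uniformly distributed subspace of dimension $h=\min(m,h_j)$. Almost surely, its projection onto $\mathbb R^{lW}$ misses the first unit vector exactly when $h<lW$. For $1\le l\le i_j$, the sampled vectors $a_l$ span a uniformly distributed proper subspace, which almost surely misses the first unit vector. Hence the lowest open level is $l=\ell(h)\le i_j$.

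The solution has $z_l=1$, and the tie-break sets all other blocks to zero. It is reproduced by $h$ clock scenarios spanning the sampled $a_0$, together with at most $r_{j,l}$ scenarios spanning the sampled $a_l$. Indeed, these keep the lower levels closed and leave the equations of level $l$ unchanged. By (11), the complexity is at most $j$. The optimal cost is at most $L$, so admissible outputs lie in $\mathcal R$. Fubini's theorem gives claims 2 and 3 for almost every $O$.

*Proof in setting (b):* The variables are $u,y\in\mathbb R^D$ and $t_0,t_1,t\in\mathbb R$, and
$$\mathcal X=\{t_0\ge0,\ t_1\ge0,\ t\ge\|u\|^2\}.$$
Let $\nu(u)$ be the index of the last non-zero coordinate of $u$, with $\nu(0)=0$, and let $l(u)=\min\{L,\ell(\nu(u))\}$. A clock scenario imposes $|a_0^\top u-\xi|\le t_0$. Any other scenario defines the set of points of $\mathcal X$ that satisfy
$$\big(t=\|u\|^2\text{ and }\omega_{l(u)}=1\big)\ \Longrightarrow\ |a_{l(u)}^\top y-\xi|\le t_1 .$$
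This set is convex. If an interior point of a segment in $\mathcal X$ has $t=\|u\|^2$, strict convexity forces both endpoints to share its values of $u$ and $t$. For fixed $(u,t)$ the condition is convex.

The cost is $t_0$, and ties are broken by $|u_D|,\dots,|u_1|,t,t_1,\|y\|$, in this order. So $(t_0,u)$ solves the minimax fit of the clock scenarios, and $t=\|u\|^2$. Then $(t_1,y)$ solves the minimax fit of the other scenarios with $\omega_{l(u)}=1$. Both fits have polyhedral feasible sets, and Assumption 1 holds.

Under $\mathbb P^O$ and $\mathbb P_j^O$, Lemma 1 applies to the clock fit and to the fit of each level. The support constraints of the program are those of the two fits in use, and they reproduce the solution. So both distributions are non-degenerate.

Let $\mathcal R=\{t_0=t_1=0,\ t=\|u\|^2\}$. Since $\xi$ has a density, a point of $\mathcal R$ almost surely violates each scenario with $\omega_0=1$ or $\omega_{l(u)}=1$. This proves claim 1.

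Under $\mathbb P_j^O$, suppose that there are $m$ clock scenarios, and put $h=\min(m,h_j)$. For almost every $O$, almost surely, the first $h$ columns of the matrix with rows $a_0^\top$ span its column space. The tie-break therefore gives $\nu(u)\le h$. If $\nu(u)<h$, the active constraints in Lemma 1 would outnumber the free parameters. There would be $h$ equations in $h-1$ unknowns if $m\le h_j$, and $h+1$ equations in $h$ unknowns otherwise. Both events have probability zero, so $\nu(u)=h$.

By Lemma 1 and (11), the complexity is at most $(h+1)+(r_{j,\ell(h)}+1)\le j$. On $E_j$, both fits are exact for every sub-sample of the first $m_j$ scenarios. This proves claims 2 and 3. □

**Step 4: reduction to a testing problem.** Draw the $O_l$ independently and uniformly, and run the procedure. Let $Q$ be the law of this experiment under $\mathbb P^O$, and $\tilde Q_j$ its law under $\mathbb P_j^O$. Let $Q_j$ be the intermediate law in which the Bernoulli parameter is lowered but no rank is reduced. Define
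$$A=\{\tau<\infty,\ \hat x\in\mathcal R\},\qquad A_j=A\cap\{\tau\le m_j\}.$$
Validity and claim 1 give $Q(A)\le\beta$.

The variables $\omega_l$ have the same law under $Q_j$ and $\tilde Q_j$. Condition on their values in the first $m_j$ scenarios, and suppose that $E_j$ holds. The blocks of vectors for different $l$ are independent, and Lemma 2 applies to each modified block. So the two conditional laws of these scenarios are within $(L+1)/J=o(1)$ in total variation. The event $A_j$ depends only on these scenarios and on the randomization of the procedure. With claim 3, we obtain
$$\tilde Q_j\{\tau\le m_j,\ \hat x\text{ admissible}\}\le Q_j(E_j^c)+Q_j(A_j)+o(1).\tag{12}$$

**Step 5: the events $E_j$ are likely.** Call $j$ *regular* if $h_j-(i_j-1)W\ge\sqrt J\kappa^{3/4}$. Each value of $h_j$ is taken by at most $\kappa+1$ indices. So the number of irregular $j$ is at most $L(\sqrt J\kappa^{3/4}+1)(\kappa+1)=o(J)$.

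Fix a regular $j$. Under $Q_j$ each $S_{j,l}$ is binomial, and (10) gives the following estimates.

- $S_{j,0}$ has mean $j/\kappa+O(\sqrt{J/\kappa})$ and variance $O(J/\kappa)$. By Chebyshev's inequality, it exceeds $h_j$ with probability $O(\kappa^{-1/2})$. Its mean is $h_j-o(\sigma_j)$.
- For $0<l<i_j$, $S_{j,l}$ has mean $m_j(\epsilon'-p_0)=j-h_j+(\zeta-C+o(1))\sigma_j$. By regularity, this is at least $(1-o(1))\sqrt J\kappa^{3/4}$ below $r_{j,l}$. Hoeffding's inequality bounds the probability of exceeding $r_{j,l}$ by $\exp(-\Omega(\kappa^{3/2}))=o(1/L)$.
- $S_{j,i_j}$ has mean $j-h_j-(C/2+o(1))\sigma_j$ and variance $(1+o(1))\sigma_j^2$. By Chebyshev's inequality, it exceeds $r_{j,i_j}$ with probability at most $4/C^2+o(1)$.

Therefore
$$\frac1J\sum_jQ_j(E_j^c)\le\frac4{C^2}+o(1).\tag{13}$$

**Step 6: the safer level cannot be detected.** Let $Z_j$ be the likelihood ratio of $Q_j$ to $Q$ on the first $m_j$ scenarios. It is the product, over the non-clock scenarios, of the Bernoulli likelihood ratios of $\omega_{i_j}$.

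Under $Q_j$, $\ln Z_j$ is a sum of independent, identically distributed terms. A Taylor expansion shows that its mean is $\frac12I_j(1+O(\Delta_j))$ and its variance is at most $I_j(1+O(\Delta_j))$, where
$$I_j=\frac{m_j(1-p_0)\Delta_j^2}{p(1-p)}=(\zeta-C/2)^2\big(1+O(1/\kappa)\big).$$
Since $\zeta^2=O(\kappa)$, the mean is $\zeta^2/2-C\zeta/2+O(1)$ and the variance is at most $(1+o(1))\zeta^2$. Set
$$H=\exp\Big(\frac{\zeta^2}2-\frac{C\zeta}4\Big)=\frac{\sqrt J}{\beta}\,e^{-C\zeta/4}.$$
Chebyshev's inequality gives $Q_j\{Z_j>H\}\le16/C^2+o(1)$. With $Y=J^{-1}\sum_jZ_j\mathbf 1\{Z_j\le H\}$, a change of measure yields
$$\frac1J\sum_jQ_j(A_j)\le\frac{16}{C^2}+o(1)+\mathbb E_Q[\mathbf 1_AY].\tag{14}$$

Let $\mathcal F$ be generated by the values of $\omega_0$ in all scenarios. Then $\mathbb E_Q[Z_j\mid\mathcal F]=1$, so $\mathbb E_Q[Y\mid\mathcal F]\le1$. Write $Y=\sum_lY_l$ by grouping the indices $j$ with $i_j=l$. Under $Q$, the $Y_l$ are conditionally independent given $\mathcal F$. Each group has at most $W(\kappa+1)$ indices, so
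$$0\le Y_l\le\bar Y:=W(\kappa+1)H/J.$$
Thus $\operatorname{Var}_Q(Y\mid\mathcal F)\le\sum_l\mathbb E_Q[Y_l^2\mid\mathcal F]\le\bar Y$. By the Cauchy–Schwarz inequality,
$$\mathbb E_Q[\mathbf 1_AY]\le Q(A)+\sqrt{Q(A)\,\bar Y}\le\beta+o(1),\tag{15}$$
because $\beta\bar Y=O(\kappa^2e^{-C\sqrt\kappa/4})$.

Together, (12)–(15) prove the required inequality with $\tilde Q_j$ in place of $\mathbb P_j$. For each $j$, choose an $O$ for which Lemma 3 holds and the conditional probability of the event in (12) is at most its average. Take $\mathbb P_j=\mathbb P_j^O$. ∎

### E. Proof of Theorem 4

The block lengths are independent and identically distributed, and they are at most $d+1$ by Helly's theorem. Let $\pi_k$ be the probability of length $k+1$, and let $k_0$ maximize $\pi_k$. Every other $\pi_k$ is at most $1/2$. So the extra test is run with some $k\ne k_0$ with probability at most
$$\sum_{k\ne k_0}\pi_k^R\le2^{1-R}\le\gamma\beta .$$
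The index $k_0$ is deterministic. By (4), the test with $k=k_0$ returns a point of risk above $\epsilon$ with probability at most $B(N'_{k_0},k_0)\le(1-2\gamma)\beta$. Adding the failure probability of the other procedure gives the bound $\beta$.

Now assume that $s_n^*=j$ almost surely for all $n\ge j$. Suppose that $s_n^*<n$ with positive probability for some $n\le j$. By exchangeability, $x_{n-1}^*$ satisfies the $n$-th constraint with positive probability, so $V(x^*_{n-1})<1$ with positive probability. Then, with positive probability, $x_{n-1}^*$ satisfies the constraints of all of $\delta_n,\dots,\delta_j$. This gives $s_j^*<j$, a contradiction.

Hence every block almost surely has length $j+1$, and the extra test is passed at size $N_j'$. ∎

## V. Numerical example

The values in this section are approximations given for illustration. No theorem depends on them. We take $\epsilon=0.05$ and $\beta=10^{-6}$, as in the example of [4].

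First let $d=50$, and consider a problem of constant complexity $j=49$. Evaluating the binomial terms by Stirling's formula and rounding to multiples of five gives the following sizes.

| Method | Scenarios |
|---|---|
| Sizing (2) | 2100 |
| (3) and (4), with $\beta$ split equally | 1955 |
| Theorem 4, with $\gamma=0.05$ | 1805 |
| Lower limit $\bar M_{49}$ | 1775 |

The extra test removes about nine tenths of the excess of (2) over the lower limit. At this small size the general budget of Theorem 2, about 2400, is worse than (2), so the extra test is better combined with the algorithm of [4].

Sparse inspection pays off at large complexity. For $j=d=10^6$, the normal approximation gives margins of about 8.2 for (2), 7.0 for the equal split, and 4.8 for $\bar M_j$. The evenly spaced grid with $T=6000$ has margin about 6.5. It uses about 6000 inspections instead of up to a million.

## VI. Conclusions

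In the regime and settings considered, adapting to an unknown complexity $j$ costs a margin of $\sqrt{\ln(j/\beta^2)}+O(1)$. Sparse inspections achieve this margin in every dimension, and no procedure improves on it for most $j$. Problems of constant complexity can be handled at almost the cost of knowing $j$ in advance. The gain in the general budget is of second order, and the best budgets for small $j$ remain to be determined.
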